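\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\N}{\operatorname{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Quadratic AWGN CEO Problem to Within Four Bits,\\ for Every Source of Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

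\begin{abstract}
We consider the CEO problem in which a real source of finite variance, with or without a density, is observed in independent Gaussian noises. Our main result is a converse for mean-squared error that meets the Berger--Tung inner bound to within an absolute constant. The gap is less than $1.22$ bits for the sum rate. For the whole rate region it is less than four bits, summed over all agents. These constants do not depend on the source, the noise variances, the distortion or the number of agents. We also strengthen the entropy-power bound of Eswaran and Gastpar by explicit conditions, and show that under mean-squared error their bound has an unbounded gap for every non-Gaussian source. Finally, for a fixed source and fixed agents, we determine the quadratic rate region up to a vanishing error as the distortion approaches its least possible value.
\end{abstract}

\section{Introduction}

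The CEO problem~\cite{BZV} asks how well a source can be estimated from messages sent by $M$ agents, each of whom separately compresses a noisy copy of it. For a Gaussian source, Gaussian noises and mean-squared error, the rate region is known~\cite{VB,Oohama,PTR}. Eswaran and Gastpar~\cite{EG} kept the Gaussian noises and allowed any source of finite differential entropy. For this \emph{AWGN CEO problem} they proved an outer bound in terms of entropy powers, which is tight for the Gaussian source under mean-squared error. It remains the converse used in the later work~\cite{AKG} and in the survey~\cite{GS}. For other sources, it leaves open whether any known coding scheme is close to optimal.

This paper treats all sources of finite, nonzero variance, and makes three contributions.
\begin{itemize}
\item Under mean-squared error, no code improves on the Berger--Tung sum rate by $1.22$ bits. Every achievable rate vector can be moved into the Berger--Tung region by adding less than four bits in total, however many agents there are. (Theorem~\ref{thm:gap}.)
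\item For an arbitrary distortion measure, we give an outer bound without auxiliary random variables that implies~\cite[Thm.~1]{EG} and also applies to discrete sources. (Theorem~\ref{thm:explicit} and Corollary~\ref{cor:sum}.) Under mean-squared error, the improvement is unbounded for every non-Gaussian source. (Proposition~\ref{prop:loose}.)
\item Under mean-squared error, with the source and the agents fixed, we find the rate region explicitly up to $o(1)$ as the distortion decreases to the minimum mean-squared error. The gap to the Berger--Tung region vanishes in this limit. (Theorem~\ref{thm:hr}.)
\end{itemize}

Like~\cite{EG}, we start from the outer bound of Wagner and Anantharam~\cite{WA}. What is new is the proof that this bound is nearly achievable. The main tool is a comparison between arbitrary descriptions and one Gaussian observation (Lemma~\ref{lem:compare}). It rests on Talagrand's transport argument~\cite{Talagrand}, in the sharpened form found in~\cite{BWO}, and on the fact that transport cost controls divergence after Gaussian smoothing (see~\cite{BGL}). We also use Zamir's bound on the rate lost by an additive Gaussian test channel~\cite{Zamir}, which has given constant gaps in other source coding problems~\cite{LB}.

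Several other lines of work are related. Under logarithmic loss, the finite-alphabet CEO problem is solved in~\cite{CW}. Orders of decay of the distortion with many agents are studied in~\cite{VV,SV}. High-resolution limits are known when the observations themselves are to be reproduced~\cite{ZB}, and for one encoder whose distortion measure depends on side information~\cite{LZZ}. The weights and companders behind Theorem~\ref{thm:hr} are those of Misra, Goyal and Varshney~\cite{MGV}, who optimized distributed scalar quantizers for computing a function. Our converse covers all block codes.

\subsection*{Notation}

Logarithms are natural, so one bit is $\log 2$. We write $[j]=\{1,\dots,j\}$ and $\cA^c=[M]\setminus\cA$. Vectors are in boldface, $\bU_\cA=(U_i)_{i\in\cA}$, and $\one$ is the all-ones vector. For numbers $r_i$ we put $r(\cA)=\sum_{i\in\cA}r_i$. Relative entropy is $\KL(\cdot\|\cdot)$. The entropy power is $\N(X)=e^{2h(X)}/(2\pi e)$, taken to be zero if $X$ has no finite differential entropy. The letter $G$ denotes a standard Gaussian variable.

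\section{CEO Problem Statement}

\subsection{The AWGN CEO Problem}

Let $X$ be a real random variable with $0<\Var(X)<\infty$. This assumption holds throughout. Agent $i\in[M]$ observes $Y_i=X+Z_i$, where $X,Z_1,\dots,Z_M$ are independent and $Z_i$ is centered Gaussian with variance $1/\gamma_i\in(0,\infty)$. We call $\gamma_i$ the \emph{precision} of the agent and put $\gamma=\gamma([M])$.

A code acts on $n$ independent copies of $(X,\bY)$. Agent $i$ maps $Y_i^n$ to a message $J_i$ with at most $e^{nR_i}$ values, and the decoder maps the messages to $\hat X^n$. The distortion of the code is $\frac1n\sum_t\E\,d(X_t,\hat X_t)$, where $d\ge0$. The pair $(\bR,D)$ is \emph{achievable} if, for every $\delta>0$, some code has rates at most $R_i+\delta$ and distortion at most $D+\delta$. The set of such $\bR$ is $\cR_{CEO}(D)$, and its least sum rate is $R^{CEO}(D)$. The problem is \emph{quadratic} if $d(x,\hat x)=(x-\hat x)^2$. We write $R_X(D)$ for the ordinary rate-distortion function, taken right-continuous in $D$.

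\subsection{Gaussian Observations}

For $s>0$ let $X^{(s)}=X+G/\sqrt s$, with $G$ independent of everything else, and let
\[
I_X(s)=I(X;X^{(s)}),\qquad I_X(0)=0 .
\]
By sufficiency, independent Gaussian observations of $X$ are equivalent to a single one whose precision is the sum of theirs. In particular,
\[
S=\sum_i a_iY_i,\qquad a_i=\gamma_i/\gamma,
\]
is sufficient for $X$ given $\bY$. Put
\[
\eta(t)=\E[X|S=t],\qquad V=\Var(X|S),\qquad D_0=\E V .
\]
Here $V$ is a random variable. Differentiation gives $\eta'(S)=\gamma V>0$~\cite{HN}, and $\log V$ is integrable (Lemma~\ref{lem:reg}). Whenever $X\leftrightarrow\bY\leftrightarrow\hat X$ is a Markov chain,
\begin{equation}\label{eq:pyth}
\E(X-\hat X)^2=D_0+\E(\eta(S)-\hat X)^2 .
\end{equation}

\subsection{Test Channels}

A \emph{test channel} consists of a variable $Q$ independent of $(X,\bY)$, and of descriptions $U_1,\dots,U_M$, where $U_i$ is generated from $(Y_i,Q)$ with its own independent randomness. All alphabets are standard Borel. We require the \emph{costs}
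\[
r_i=I(Y_i;U_i|X,Q)
\]
to be finite. An \emph{estimate} $\hat X$ is a function of $(\bU,Q)$.

The \emph{Gaussian description of precision} $p\in(0,\gamma_i)$ is $Y_i$ plus independent Gaussian noise of variance $1/p-1/\gamma_i$. Its cost $r$ satisfies
\begin{equation}\label{eq:gausscost}
p=\gamma_i(1-e^{-2r}).
\end{equation}
Precision zero means a constant description, and we then call the agent \emph{silent}.

\section{Known Bounds and Their Gap}\label{sec:known}

The Berger--Tung conditions~\cite{Berger,Tung} for a test channel and an estimate are $\E\,d(X,\hat X)\le D$ and
\begin{equation}\label{eq:BT}
R(\cA)\ge I(\bY_\cA;\bU_\cA|\bU_{\cA^c},Q)=I(X;\bU|Q)-I(X;\bU_{\cA^c}|Q)+r(\cA),\qquad\cA\subseteq[M].
\end{equation}
Take the closure of the set of pairs $(\bR,D)$ obtained in this way. It is convex by time sharing. Its section at $D$ is $\cR_{BT}(D)$, with least sum rate $R^{BT}(D)$. In the quadratic problem, $\cR_{BT}(D)\subseteq\cR_{CEO}(D)$ (see Appendix~\ref{app:known}).

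In the other direction we have the following form of the bound of~\cite{WA}; compare~\cite[Cor.~3]{EG}. Appendix~\ref{app:known} recalls its proof.

\begin{lemma}\label{lem:WA}
Every code with rates $\bR$ and distortion at most $D$ yields a test channel with finite-valued descriptions, and an estimate with $\E\,d(X,\hat X)\le D$, such that
\begin{equation}\label{eq:WA}
R(\cA)\ge I(X;\hat X)-I(X;\bU_{\cA^c}|Q)+r(\cA),\qquad\cA\subseteq[M].
\end{equation}
\end{lemma}

For such test channels, \cite[Lemma~6]{EG} states that
\begin{equation}\label{eq:EGlemma}
I(X;\bU_\cB|Q)\le\Phi_\cB(\br):=\frac12\log\Big(e^{2I_X(\gamma(\cB))}-\N(X)\sum_{i\in\cB}\gamma_ie^{-2r_i}\Big).
\end{equation}
When $\N(X)=0$, this is the data processing inequality. The main theorem of~\cite{EG} follows: if $(\bR,D)$ is achievable, then some $\br\ge0$ satisfies
\begin{equation}\label{eq:EG}
R(\cA)\ge R_X(D)-\Phi_{\cA^c}(\br)+r(\cA),\qquad\cA\subseteq[M].
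\end{equation}
The next observation, proved in Appendix~\ref{app:known}, shows how much can be lost in this step.

\begin{prop}\label{prop:loose}
In the quadratic problem with a non-Gaussian source, there are finite vectors $\bR$ and $\br$ that satisfy~\eqref{eq:EG} for all $D>D_0$ at once.
\end{prop}

We will see that the true sum rate grows like $\frac M2\log\frac1{D-D_0}$ as $D\downarrow D_0$. Letting the agents cooperate gives the other standard converse~\cite{EG,AKG},
\begin{equation}\label{eq:coop}
R^{CEO}(D)\ge\frac12\log\frac{\N(\eta(S))}{D-D_0}.
\end{equation}
For $M\ge2$, its gap is therefore unbounded as well.

\section{Main Results}\label{sec:main}

\subsection{A Lower Bound With a Constant Gap}

\begin{thm}\label{thm:gap}
Consider the quadratic AWGN CEO problem with any source of finite, nonzero variance, any number of agents, any noise variances and any $D>D_0$.
\begin{enumerate}
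\item[(a)] The sum rate satisfies
\[
R^{BT}(D)-c_1\le R^{CEO}(D)\le R^{BT}(D),\qquad c_1=\tfrac12\log3+1-\tfrac1{\sqrt2}<1.22\text{ bits}.
\]
\item[(b)] For every $\bR\in\cR_{CEO}(D)$ there is a vector $\mathbf e\ge0$ with $\bR+\mathbf e\in\cR_{BT}(D)$ and
\[
\sum_{i=1}^Me_i\le c_2=\log8+\tfrac6{17}+\tfrac14<4\text{ bits}.
\]
\end{enumerate}
\end{thm}

Appendix~\ref{app:main} contains the proof. The right-hand sides of~\eqref{eq:BT} and~\eqref{eq:WA} differ by the information about $X$ that is in the descriptions but not in the estimate. We control it with the following lemma, whose bound does not involve the source distribution.

\begin{lemma}\label{lem:compare}
For any test channel, put $q_i=\gamma_i(1-e^{-r_i})$. If $\cB,\cB'\subseteq[M]$ are disjoint and $s>\max_{i\in\cB}\gamma_i$, then
\[
I(X;\bU_\cB\,|\,X^{(s)},\bU_{\cB'},Q)\le\sum_{i\in\cB}\frac{q_i}{s-\gamma_i}.
\]
\end{lemma}

The lemma leads to a dichotomy. If $\sum_iq_i$ and $\max_i\gamma_i$ are at most of order $1/D$, the descriptions reveal little more than an observation of precision of order $1/D$, so the decoder can afford to recover all of them. Otherwise, Gaussian descriptions reach distortion $D$ at almost no additional cost. Part~(b) needs a mixture of the two kinds of description.

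\begin{remark}
Theorem~\ref{thm:gap} extends to $d(x,\hat x)=|x-\hat x|^\beta$ with $\beta\ge2$ and $\E|X|^\beta<\infty$, at every achievable distortion, with both constants increased by $\frac12\log(\beta-1)$. The change is given at the end of the proof.
\end{remark}

\begin{remark}
The region $\cR_{BT}(D)$ is single-letter, but it still involves an optimization over test channels. We do not claim that $c_1$ and $c_2$ are the best constants, and we do not decide whether the true gap is zero.
\end{remark}

\subsection{An Explicit Lower Bound for General Distortion Measures}

Put $\Psi_\emptyset=0$ and, for nonempty $\cB$,
\[
\Psi_\cB(\br)=\inf_{s>\max_{i\in\cB}\gamma_i}\Big\{I_X(s)+\sum_{i\in\cB}\frac{\gamma_i(1-e^{-r_i})}{s-\gamma_i}\Big\}.
\]
Let $V_*=\exp(\E\log V)$ be the geometric mean of the posterior variance.

\begin{thm}\label{thm:explicit}
Consider the AWGN CEO problem with any source of finite, nonzero variance and any distortion measure. If $(\bR,D)$ is achievable, then there are $\br\ge0$ and $\iota\in[R_X(D),I_X(\gamma)]$ such that
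\begin{equation}\label{eq:explicit}
R(\cA)\ge\iota-\min\{\Phi_{\cA^c}(\br),\Psi_{\cA^c}(\br)\}+r(\cA),\qquad\cA\subseteq[M].
\end{equation}
In the quadratic problem, they can be chosen so that in addition
\begin{equation}\label{eq:excess}
V_*^2\,e^{2(I_X(\gamma)-\iota)}\sum_{i=1}^M\gamma_ie^{-2r_i}\le D-D_0 .
\end{equation}
\end{thm}

Dropping $\Psi$ and~\eqref{eq:excess} gives back~\eqref{eq:EG}. Each of the two new conditions has a simple consequence for the sum rate.

\begin{cor}\label{cor:sum}
In the setting of Theorem~\ref{thm:explicit}, for every $s>\gamma_{\max}=\max_i\gamma_i$,
\begin{equation}\label{eq:sum1}
R^{CEO}(D)\ge R_X(D)+\Big(\frac s{\gamma_{\max}}-1\Big)\big(R_X(D)-I_X(s)\big).
\end{equation}
In the quadratic problem, for every $D>D_0$,
\begin{equation}\label{eq:sum2}
R^{CEO}(D)\ge I_X(\gamma)+\frac12\sum_{i=1}^M\log\frac{M\gamma_iV_*^2}{D-D_0}.
\end{equation}
\end{cor}

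Both statements are proved in Appendix~\ref{app:main}. Inequality~\eqref{eq:sum1} does not weaken as agents of the same precision are added, and it needs neither a density nor finite Fisher information. Inequality~\eqref{eq:sum2} equals~\eqref{eq:coop} when $M=1$. By the next theorem, it has the correct growth as $D\downarrow D_0$ for every $M$.

\subsection{The Rate Region Near the Least Distortion}

Define
\[
\Gamma_i=\gamma_i\exp\big(\E\log\E[V^2|Y_i]\big).
\]
These numbers are positive and finite. Let $\cR_*(D)$ be the set of $\bR$ for which some $\br\ge0$ satisfies
\begin{equation}\label{eq:hr}
\sum_{i=1}^M\Gamma_ie^{-2r_i}\le D-D_0,\qquad R(\cA)\ge I_X(\gamma)-I_X(\gamma(\cA^c))+r(\cA)\quad\text{for all }\cA\subseteq[M].
\end{equation}

\begin{thm}\label{thm:hr}
Consider the quadratic AWGN CEO problem with a fixed source of finite, nonzero variance and fixed $M,\gamma_1,\dots,\gamma_M$. For every $\delta>0$ there is an $\eps_0>0$ such that, whenever $0<D-D_0<\eps_0$,
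\[
\cR_{CEO}(D)+\delta\one\subseteq\cR_*(D)\qquad\text{and}\qquad\cR_*(D)+\delta\one\subseteq\cR_{BT}(D).
\]
In particular, as $D\downarrow D_0$, both $R^{CEO}(D)$ and $R^{BT}(D)$ equal
\begin{equation}\label{eq:hrsum}
I_X(\gamma)+\frac12\sum_{i=1}^M\log\frac{M\Gamma_i}{D-D_0}+o(1).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:hr}. The form of $\Gamma_i$ has a simple meaning. A small squared error in $Y_i$ is weighted in proportion to $V^2$, but agent $i$ can adapt only to the part of this weight that it can predict. For a Gaussian source, $V$ is constant and $\Gamma_i=\gamma_iD_0^2$, in agreement with~\cite{Oohama,PTR}.

\appendices

\section{Proofs for Section~\ref{sec:known}}\label{app:known}

\subsection{Achievability and Corner Points}

The inclusion $\cR_{BT}(D)\subseteq\cR_{CEO}(D)$ reduces to the finite-alphabet theorem in the usual way. First quantize the descriptions. Then quantize $Q$ and the $Y_i$, and average the kernels of the descriptions over the cells. Along refining partitions, martingale convergence gives convergence of the terms in~\eqref{eq:BT}, and the estimate can be approximated in mean square by finite-valued ones. The finite-alphabet theorem applies to the quantized observations, with the conditional expectation of $(X-\hat x)^2$ given these observations as the distortion measure.

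The descriptions are independent given $(X,Q)$, so $\cB\mapsto I(X;\bU_\cB|Q)$ is submodular. Hence the \emph{corner point}
\begin{equation}\label{eq:corner}
R_j=r_j+I(X;\bU_{[j]}|Q)-I(X;\bU_{[j-1]}|Q),\qquad j\in[M],
\end{equation}
satisfies~\eqref{eq:BT}, with equality for all sets $\cA=[j]^c$, $0\le j\le M$.

\subsection{Proof of Lemma~\ref{lem:WA}}

We use the auxiliary variables of~\cite{WA,CW}. Let $T$ be uniform on $[n]$ and independent of everything else. Set
\[
(X,\bY,\hat X)=(X_T,\bY_T,\hat X_T),\qquad Q=(T,(X_t)_{t\ne T}),\qquad U_i=J_i .
\]
This is a test channel, because the noises of agent $i$ at the other times act as its own randomness. The messages are independent given $X^n$, so
\[
nR(\cA)\ge H(\mathbf J_\cA|\mathbf J_{\cA^c})=I(X^n;\mathbf J)-I(X^n;\mathbf J_{\cA^c})+\sum_{i\in\cA}I(Y_i^n;J_i|X^n).
\]
Memorylessness gives
\begin{align*}
I(X^n;\mathbf J)&\ge\textstyle\sum_tI(X_t;\hat X_t)\ge nI(X;\hat X),\\
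I(X^n;\mathbf J_{\cA^c})&=\textstyle\sum_tI(X_t;\mathbf J_{\cA^c},X^{t-1})\le nI(X;\bU_{\cA^c}|Q),\\
I(Y_i^n;J_i|X^n)&\ge\textstyle\sum_tI(Y_{i,t};J_i|X^n)=nr_i .
\end{align*}
Together these prove~\eqref{eq:WA}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:loose}}

The estimate $\eta(S)$ shows that $R_X(D_0)\le I_X(\gamma)$. Suppose that equality holds. By convexity of $R_X$, the channel from $X$ to $\eta(S)$ then minimizes $I(X;\hat X)+\lambda\E(X-\hat X)^2$ for some $\lambda>0$. Let $\nu$ be its output law. The same channel minimizes the upper bound $\E\KL(P_{\hat X|X}\|\nu)+\lambda\E(X-\hat X)^2$, since for it the two expressions agree. So its density with respect to $\nu$ is proportional to $e^{-\lambda(x-\hat x)^2}$. With $f_S$ the density of $S$, this says that
\[
-\tfrac\gamma2(t-x)^2-\log f_S(t)=c(x)-\lambda(x-\eta(t))^2
\]
for $P_X$-almost every $x$ and almost every $t$. Subtracting these identities for two values of $x$ shows that $\eta$ is affine. Since $\eta(t)=t+f_S'(t)/(\gamma f_S(t))$, the variable $S$ is Gaussian. Its characteristic function then shows that $X$ is Gaussian.

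For a non-Gaussian source we therefore have $R_X(D_0)<I_X(\gamma)$. Since $\Phi_{[M]}(\rho\one)\to I_X(\gamma)$ as $\rho\to\infty$, some finite $\rho$ satisfies $\Phi_{[M]}(\rho\one)\ge R_X(D_0)$. Take $\br=\rho\one$. Then~\eqref{eq:EG} holds for $\cA=\emptyset$ and all $D>D_0$. For nonempty $\cA$, its right-hand side is bounded over $D>D_0$, so one large vector $\bR$ suffices.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:explicit}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $\mu$ be the standard Gaussian law. If $\nu$ has finite variance and finite differential entropy, and $\tau$ is the increasing map that transports $\mu$ to $\nu$, then
\begin{equation}\label{eq:transport}
\E[G\,\tau(G)]\ge\E\,\tau'(G)\ge e^{\E\log\tau'(G)}=e^{h(\nu)-h(\mu)} .
\end{equation}
The three steps are integration by parts, Jensen's inequality and a change of variables; see~\cite{Talagrand,BWO}.

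Conditional independence gives
\[
I(X;\bU_\cB|X^{(s)},\bU_{\cB'},Q)\le I(X,\bU_{\cB'};\bU_\cB|X^{(s)},Q)=I(X;\bU_\cB|X^{(s)},Q).
\]
So we may take $\cB'=\emptyset$. Since $1-e^{-r}$ is concave, we may also fix the value of $Q$ and omit it.

Let $P_{i,x}$ be the law of $U_i$ when the input of agent $i$ is Gaussian with mean $x$ and variance $1/\gamma_i$. Let $\tilde P_{i,x}$ be its law when that variance is reduced to $1/\gamma_i-1/s$. Using $\prod_{i\in\cB}\tilde P_{i,X^{(s)}}$ as a reference law gives
\begin{equation}\label{eq:reference}
I(X;\bU_\cB|X^{(s)})\le\sum_{i\in\cB}\E\KL\big(P_{i,X}\,\big\|\,\tilde P_{i,X+G/\sqrt s}\big).
\end{equation}

Fix $i$ and $x$, and put $\theta=\sqrt{\gamma_i/s}<1$. On a separate probability space, let $G$ and $G'$ be jointly standard Gaussian with correlation $\theta$, and let $U$ be the description generated from the input $x+G'/\sqrt{\gamma_i}$. Then $U$ has law $P_{i,x}$, and its law given $G$ is $\tilde P_{i,x+G/\sqrt s}$. Hence
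\begin{equation}\label{eq:swap}
\E\KL\big(P_{i,x}\|\tilde P_{i,x+G/\sqrt s}\big)=\KL(P_G\times P_U\|P_{G,U})=\E\KL(\mu\|P_{G|U}).
\end{equation}
Also, $I(G';U)=I(Y_i;U_i|X=x)$, which is finite for almost every $x$.

Let $\nu_u$ be the law of $G'$ given $U=u$, and let $\tau_u$ be its transport map. The Gaussian kernel with mean $\theta z$ and variance $1-\theta^2$ at input $z$ sends $\mu$ to $\mu$ and $\nu_u$ to $P_{G|U=u}$. Couple the two input laws by $\tau_u$. Joint convexity of relative entropy and~\eqref{eq:transport} give
\[
\KL(\mu\|P_{G|U=u})\le\frac{\theta^2}{2(1-\theta^2)}\int(z-\tau_u(z))^2\,d\mu(z)
\le\frac{\theta^2}{2(1-\theta^2)}\Big(1+\int z^2\,d\nu_u(z)-2e^{h(\nu_u)-h(\mu)}\Big).
\]
Over $U$, the second moment averages to $1$ and the exponent averages to $-I(G';U)$. By Jensen's inequality, \eqref{eq:swap} is therefore at most
\[
\frac{\gamma_i}{s-\gamma_i}\big(1-e^{-I(Y_i;U_i|X=x)}\big).
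\]
Average over $x$, use concavity again, and substitute into~\eqref{eq:reference}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}(a)}

For both parts it suffices to treat the rates and distortion of a single code. The general case follows by applying this to $(\bR+\delta\one,D+\delta)$ and taking a convergent subsequence as $\delta\downarrow0$, since the set of Berger--Tung pairs is closed.

Rescale the source and the noises so that $D=1$. Take the test channel of Lemma~\ref{lem:WA} and put $\iota=I(X;\hat X)$. We use the distortion measure in only two ways. First, Gaussian descriptions of total precision $1$ attain the required distortion. Second, as in~\cite{Zamir},
\begin{equation}\label{eq:zamir}
I_X(s)\le\iota+I(X;X^{(s)}|\hat X)\le\iota+h(X^{(s)}-\hat X)-h(G/\sqrt s)\le\iota+\tfrac12\log(1+s).
\end{equation}

By~\eqref{eq:WA}, the code has sum rate at least $\iota+r([M])$. Let agent $1$ have the largest precision, and put
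\[
p_1=\gamma_1\big(1-\tfrac12e^{-2r_1}\big),\qquad p_i=\gamma_i(1-e^{-2r_i})\quad(i>1).
\]

Suppose that $p([M])\ge1$. By~\eqref{eq:gausscost}, there are Gaussian descriptions of total precision $1$ and total cost at most $r([M])+\frac12\log2$. By~\eqref{eq:zamir} with $s=1$, their Berger--Tung sum rate is at most $\iota+r([M])+\log2$. Since $\log2<c_1$, this case is done.

Suppose that $p([M])<1$. We keep the original test channel. Let $\cF=\{i:p_i\ge\gamma_i/2\}$. Then $1\in\cF$ and $\gamma(\cF)\le2p(\cF)<2$. For $i\notin\cF$ we have $e^{-r_i}>1/\sqrt2$ and $\gamma_i\le\gamma_1\le\gamma(\cF)$. Therefore
\[
q_i=\frac{p_i}{1+e^{-r_i}}\le(2-\sqrt2)\,p_i,\qquad
\sum_{i\notin\cF}\frac{q_i}{2-\gamma_i}\le\frac{(2-\sqrt2)\,p(\cF^c)}{2(1-p(\cF))}\le1-\frac1{\sqrt2}.
\]
The observations $\bY_\cF$ are equivalent to a degraded version of $X^{(2)}$. Lemma~\ref{lem:compare} and~\eqref{eq:zamir} now give
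\[
I(X;\bU|Q)\le I(X;X^{(2)},\bU_{\cF^c}|Q)\le I_X(2)+1-\tfrac1{\sqrt2}\le\iota+c_1 .
\]
So the Berger--Tung sum rate of this test channel is at most $\iota+r([M])+c_1$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}(b)}

Keep the normalization and the test channel from part~(a), but let the agents be in any order. We will construct a test channel $(Q,\bU')$ with distortion at most $1$ and costs $r_i'$ such that
\begin{equation}\label{eq:goal}
I(X;\bU'|Q)-I(X;\bU'_{[j]}|Q)+r'([j]^c)\le R([j]^c)+c_2,\qquad0\le j<M .
\end{equation}

\subsubsection*{Reduction to~\eqref{eq:goal}}
Let $\mathbf w\ge0$, and order the agents so that $0=w_0\le w_1\le\dots\le w_M$. Then
\[
\mathbf w\cdot\bR=\sum_{j=0}^{M-1}(w_{j+1}-w_j)R([j]^c).
\]
By~\eqref{eq:goal}, the corner point~\eqref{eq:corner} of $\bU'$ is a vector $\bR'\in\cR_{BT}(D)$ with $\mathbf w\cdot\bR'\le\mathbf w\cdot\bR+c_2\max_iw_i$.

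Suppose that the compact convex set $\{\bR+\mathbf e:\mathbf e\ge0,\ e([M])\le c_2\}$ were disjoint from the closed convex set $\cR_{BT}(D)$. Some $\mathbf w$ would separate them strictly, with the larger values on $\cR_{BT}(D)$. Since $\cR_{BT}(D)$ is closed under increasing the rates, $\mathbf w\ge0$. This contradicts the previous paragraph. It remains to prove~\eqref{eq:goal}.

\subsubsection*{Grouping the agents}
Let $m$ be the first agent with $\gamma_m>4/3$, or $m=M+1$ if there is none. Divide $[m-1]$ into the classes
\[
\big\{i<m:\ \tfrac43\,2^{-l-1}<\gamma_i\le\tfrac43\,2^{-l}\big\},\qquad l=0,1,2,\dots
\]
Call a class \emph{heavy} if its total cost is at least $\log2$. Let $\cH$ be the union of the heavy classes, and let $\cK=[m-1]\setminus\cH$. Since $q_i\le\gamma_ir_i$,
\begin{equation}\label{eq:light}
q(\cK)\le\sum_{l\ge0}\tfrac43\,2^{-l}\log2=\tfrac83\log2<2 .
\end{equation}

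The first agent of a heavy class is its \emph{leader}. For $i\in\cH$, put $t_i=(r_i+\log2)/2$ if $i$ is a leader, and $t_i=r_i/2$ otherwise. Let $p_i=\gamma_i(1-e^{-2t_i})$ be the Gaussian precision obtained at cost $t_i$. For every $j$,
\begin{equation}\label{eq:budget}
t(\cH\setminus[j])\le r(\cH\setminus[j]).
\end{equation}
Indeed, if $[j]^c$ contains a leader, then it contains the whole class, and half the cost of that class is at least $\frac12\log2$.

Next, $p_i\ge q_i$ for all $i\in\cH$. A leader $i$ has $p_i\ge\gamma_i/2\ge\gamma_{i'}/4$ for every $i'$ in its class. A set $[j]$ that meets a heavy class contains its leader. So, with $P_j=p(\cH\cap[j])$,
\begin{equation}\label{eq:prefix}
q(\cH\cap[j])\le P_j,\qquad\gamma_i\le4P_j\quad\text{for all }i\in\cH\cap[j].
\end{equation}

\subsubsection*{Case 1, $p(\cH)<1$}
Here $q([m-1])<3$. The agents before $m$ keep their descriptions. If $m\le M$, agent $m$ uses the Gaussian description of precision $1$, which costs $-\frac12\log(1-1/\gamma_m)<\log2$, and all later agents are silent. Whether or not $m\le M$, the distortion is at most $1$. Lemma~\ref{lem:compare} and~\eqref{eq:zamir} give
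\[
I(X;\bU'|Q)\le I(X;X^{(7)},\bU_{[m-1]}|Q)\le I_X(7)+\frac3{7-4/3}\le\iota+\tfrac12\log8+\tfrac9{17}.
\]
For $j\ge m$, the left side of~\eqref{eq:goal} is zero. For $j<m$, we have $\bU'_{[j]}=\bU_{[j]}$ and $r'([j]^c)\le r([j]^c)+\log2$. Then~\eqref{eq:WA} gives~\eqref{eq:goal}, because $\frac12\log8+\frac9{17}+\log2<c_2$.

\subsubsection*{Case 2, $p(\cH)\ge1$}
Let $k$ be the first index with $P_k\ge1$. The agents in $\cK\cap[k]$ keep their descriptions. Each $i\in\cH\cap[k-1]$ uses the Gaussian description of precision $p_i$, and agent $k$ uses precision $1-P_{k-1}\le p_k$. All later agents are silent. The total Gaussian precision is $1$, so the distortion is at most $1$. By~\eqref{eq:budget}, $r'([j]^c)\le r([j]^c)$ for all $j$. By Lemma~\ref{lem:compare}, \eqref{eq:zamir} and~\eqref{eq:light},
\begin{equation}\label{eq:total}
I(X;\bU'|Q)\le I(X;X^{(7)},\bU_\cK|Q)\le\iota+\tfrac12\log8+\tfrac6{17}.
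\end{equation}

For $j\ge k$, the left side of~\eqref{eq:goal} is zero. Let $j<k$ and $P=P_j$. If $\cH\cap[j]$ is empty, then $\bU'_{[j]}=\bU_{[j]}$. Otherwise apply Lemma~\ref{lem:compare} to $\cH\cap[j]$ with $s=8P$. By~\eqref{eq:prefix},
\begin{align}
I(X;\bU_{[j]}|Q)&\le I(X;X^{(8P)},\bU_{\cK\cap[j]}|Q)+\tfrac14\notag\\
&\le I(X;X^{(P)},\bU_{\cK\cap[j]}|Q)+\tfrac12\log8+\tfrac14\notag\\
&=I(X;\bU'_{[j]}|Q)+\tfrac12\log8+\tfrac14 .\label{eq:loss}
\end{align}
The second step holds because the two noise entropies differ by $\frac12\log8$, and adding independent noise does not decrease conditional differential entropy. Combining~\eqref{eq:WA}, \eqref{eq:total} and~\eqref{eq:loss} proves~\eqref{eq:goal}.\hfill$\square$

For the distortion measure $|x-\hat x|^\beta$, normalize instead so that $D=\E|G|^\beta$. Total precision $1$ again attains $D$. Moreover, $\E(X-\hat X)^2\le(\E|G|^\beta)^{2/\beta}\le\beta-1$, so~\eqref{eq:zamir} holds with an extra $\frac12\log(\beta-1)$. Each case above uses~\eqref{eq:zamir} once. In Appendix~\ref{app:known}, the estimate is approximated in $L^\beta$.

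\subsection{Proof of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:sum}}

Consider first a single code. Take the test channel of Lemma~\ref{lem:WA} and $\iota=I(X;\hat X)\in[R_X(D),I_X(\gamma)]$. Since $I(X;\bU_\cB|Q)\le I_X(s)+I(X;\bU_\cB|X^{(s)},Q)$, Lemma~\ref{lem:compare} gives $I(X;\bU_\cB|Q)\le\Psi_\cB(\br)$. With~\eqref{eq:WA} and~\eqref{eq:EGlemma}, this proves~\eqref{eq:explicit}.

In the quadratic problem, \eqref{eq:pyth} and a change of variables (as in~\cite[Thm.~1]{AKG}) give
\[
\tfrac12\log\big(2\pi e(D-D_0)\big)\ge h(\eta(S)|\hat X)=h(S|\hat X)+\log(\gamma V_*).
\]
By sufficiency, $I(X;S|\hat X)=I_X(\gamma)-\iota$. Hence
\[
h(S|\hat X)=I_X(\gamma)-\iota+h(S|X,\hat X)\ge I_X(\gamma)-\iota+h(S|X,\bU,Q).
\]
The $Y_i$ are independent given $(X,\bU,Q)$, and $h(Y_i|X,\bU,Q)=h(Z_i)-r_i$. The conditional entropy power inequality yields
\[
\frac{e^{2h(S|X,\bU,Q)}}{2\pi e}\ge\sum_i\frac{a_i^2}{\gamma_i}e^{-2r_i}=\frac1{\gamma^2}\sum_i\gamma_ie^{-2r_i}.
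\]
These three displays prove~\eqref{eq:excess}.

For a general achievable pair, apply this to $(\bR+\delta\one,D+\delta)$. The inequality for $\cA=[M]$ bounds $(\iota,\br)$, so a subsequence converges as $\delta\downarrow0$. For each fixed $s$ in the definition of $\Psi$, all the inequalities pass to the limit.

For the corollary, $\cA=[M]$ gives $R([M])\ge\iota+r([M])$. The choice $\cA=\emptyset$ gives $\iota\le I_X(s)+\gamma_{\max}r([M])/(s-\gamma_{\max})$, and~\eqref{eq:sum1} follows. Applying the inequality of arithmetic and geometric means to~\eqref{eq:excess} gives
\[
r([M])\ge M(I_X(\gamma)-\iota)+\frac12\sum_i\log\frac{M\gamma_iV_*^2}{D-D_0}.
\]
Since $\iota\le I_X(\gamma)$, this proves~\eqref{eq:sum2}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:hr}}\label{app:hr}

\subsection{Regularity}

\begin{lemma}\label{lem:reg}
Let $\ell(t)=-\log\E\,e^{-\gamma(t-X)^2/2}$. Then $\ell(S)$ has finite moments of all orders, and for some constant $C$ and all $t,u,\mathbf y$,
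\[
\eta'(t)\ge e^{-C(1+t^2)},\qquad\eta'(t+u)\le4\ell(t)+2\gamma u^2,\qquad f_\bY(\mathbf y)\ge e^{-C(1+\|\mathbf y\|^2)} .
\]
\end{lemma}

\begin{proof}
The bound on the density $f_\bY$ follows by Jensen's inequality from its expression as a Gaussian mixture. Let $X'$ be an independent copy of $X$. Since $\ell>0$,
\[
\Var(X|S=t)=\tfrac12e^{2\ell(t)}\,\E\big[(X-X')^2e^{-\gamma((t-X)^2+(t-X')^2)/2}\big]
\ge\tfrac12e^{-2\gamma t^2}\,\E\big[(X-X')^2e^{-\gamma(X^2+X'^2)}\big].
\]
This gives the lower bound on $\eta'$.

Next, $\E[e^{\gamma(t-X)^2/2}|S=t]=e^{\ell(t)}$, so $\gamma\,\E[(t-X)^2|S=t]\le2\ell(t)$. Thus $\eta'\le2\ell$. Since $\ell'(t)=\gamma\,\E[t-X|S=t]$, we also have $(\ell')^2\le2\gamma\ell$. So $\sqrt\ell$ is Lipschitz with constant $\sqrt{\gamma/2}$, which gives the upper bound on $\eta'$.

Finally, $f_S$ is a constant times $e^{-\ell}$, so $\E e^{\ell(S)/2}$ is a constant times $\int\sqrt{f_S}$. By Cauchy--Schwarz, this integral is at most $(\pi(1+\E S^2))^{1/2}$.
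\end{proof}

Define
\[
w_i(y)=a_i^2\,\E[\eta'(S)^2|Y_i=y],\qquad\eta_i(x,y)=\E[\eta(S)|X=x,Y_i=y],\qquad b_i=\partial_y\eta_i .
\]
The lemma permits differentiation under the expectation, so $b_i(X,Y_i)=a_i\E[\eta'(S)|X,Y_i]>0$. It also shows that $\log\eta'(S)$ and $\eta'(S)^2$ are integrable. By Jensen's inequality, $\log w_i(Y_i)$ and $\log b_i(X,Y_i)$ are then integrable too. Note that
\[
\Gamma_i=\gamma_i^{-1}\exp\big(\E\log w_i(Y_i)\big).
\]

\subsection{Lower Bound}

\begin{lemma}\label{lem:hr}
As $\eps\downarrow0$, uniformly over test channels and estimates with $\E(\eta(S)-\hat X)^2\le\eps$,
\[
I(X;\hat X)\ge I_X(\gamma)-o(1),\qquad\sum_i\Gamma_ie^{-2r_i}\le(1+o(1))\,\eps .
\]
\end{lemma}

\begin{proof}
The first claim follows from lower semicontinuity of mutual information and $I(X;\eta(S))=I_X(\gamma)$. For the second, we show that each agent can reveal a small interval containing its observation at negligible cost. Within such intervals the problem is almost linear and the observations are almost independent.

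\emph{Choice of cells.} Fix $\delta\in(0,1)$. For $L\ge1$, let $E_i$ be the event $Y_i\in[-L,L)$, let $\alpha_i=\Pr(E_i^c)$, and let $E=\bigcap_iE_i$. Put
\[
w_i^L(y)=a_i^2\,\E[\eta'(S)^21_E\,|\,Y_i=y].
\]
Then $w_i^L\uparrow w_i$ as $L\to\infty$. Restrict the other observations to $[-1,1)$ and use Lemma~\ref{lem:reg} and the boundedness of $f_{Y_i}$. This gives $w_i^L(y)\ge e^{-C'(1+y^2)}$ on $[-L,L)$, with $C'$ independent of $L$. By dominated convergence, we can fix $L$ so that, for all $i$,
\begin{equation}\label{eq:L}
\tfrac12\E[1_{E_i}\log w_i^L]+\E[1_{E_i^c}\log b_i]-\tfrac12H_2(\alpha_i)-\tfrac{\alpha_i}2\log\tfrac1\delta\ \ge\ \tfrac12\E\log w_i-\delta .
\end{equation}
Here $H_2$ is the binary entropy.

The functions $\eta'(\sum_ia_iy_i)^2$ and $f_\bY(\mathbf y)/\prod_if_{Y_i}(y_i)$ are continuous and positive. Divide $[-L,L)$ into finitely many intervals, so short that both functions vary by a factor of at most $1+\delta$ on every product of $M$ intervals. Take the complement of $[-L,L)$ as one more cell. Let $K_i$ be the cell containing $Y_i$, and put $\bar U_i=(U_i,K_i)$. The cells depend neither on $\eps$ nor on the test channel.

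\emph{Cost of revealing the cells.} Given $(X,Q)$, the pairs $(Y_i,U_i)$ are independent. Hence $\xi_i=\E[\hat X|X,Q,Y_i,U_i]$ is a function of $(X,Q,U_i)$ alone, while $\E[\eta(S)|X,Q,Y_i,U_i]=\eta_i(X,Y_i)$. By Jensen's inequality,
\begin{equation}\label{eq:proj}
\E(\eta_i(X,Y_i)-\xi_i)^2\le\eps .
\end{equation}
The map $\eta_i(x,\cdot)$ is strictly increasing. Guess $K_i$ by comparing $\xi_i$ with the values $\eta_i(X,y)$ at the cell endpoints $y$. Let $\Delta_i$ be the distance from $\eta_i(X,Y_i)$ to the nearest of these values. It is almost surely positive, and its law does not depend on the test channel. By~\eqref{eq:proj}, the guess fails with probability at most $\Pr(\Delta_i\le\eps^{1/4})+\sqrt\eps$. Fano's inequality therefore gives, uniformly,
\begin{equation}\label{eq:fano}
\bar r_i:=I(Y_i;\bar U_i|X,Q)=r_i+H(K_i|X,Q,U_i)=r_i+o(1).
\end{equation}

\emph{Distortion within the cells.} Put $v_i=\Var(Y_i|\bar U_i,Q)$. Consider a value of $(\bar\bU,Q)$ for which $E$ occurs. The conditional law of $\bY$ has a density with respect to $\prod_iP_{Y_i|\bar U_i,Q}$ that is proportional to $f_\bY/\prod_if_{Y_i}$. This density is therefore at least $1/(1+\delta)$, and so
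\[
\Var(S|\bar\bU,Q)\ge(1+\delta)^{-1}\sum_ia_i^2v_i .
\]
The conditional variance of $\eta(S)$ is at least that of $S$ times the infimum of $(\eta')^2$ over the product of intervals. Since $\hat X$ is a function of $(\bar\bU,Q)$, we obtain
\begin{equation}\label{eq:local}
(1+\delta)^2\eps\ge\sum_i\E\big[a_i^2\eta'(S)^21_E\,v_i\big]=\sum_i\E[w_i^L(Y_i)\,v_i].
\end{equation}
The equality uses the Markov chain $\bY\leftrightarrow Y_i\leftrightarrow(\bar U_i,Q)$. Put $\eps_i=\E[w_i^L(Y_i)v_i]+\delta\eps$.

\emph{Entropy.} The event $E_i$ is determined by $\bar U_i$, so $h(Y_i|X,\bar U_i,Q)$ splits into a contribution from $E_i$ and one from $E_i^c$. On $E_i$, drop the conditioning on $X$ and use the Gaussian maximum entropy bound. By Jensen's inequality, this contribution is at most
\[
\tfrac12\E[1_{E_i}\log(2\pi e\,v_i)]\le\frac{1-\alpha_i}2\log\frac{2\pi e\,\eps_i}{1-\alpha_i}-\tfrac12\E[1_{E_i}\log w_i^L].
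\]
On $E_i^c$, change variables by $\eta_i(X,\cdot)$, and use~\eqref{eq:proj} and $\eps\le\eps_i/\delta$. This contribution is at most
\[
\frac{\alpha_i}2\log\frac{2\pi e\,\eps_i}{\delta\alpha_i}-\E[1_{E_i^c}\log b_i].
\]
Since $\bar r_i=h(Z_i)-h(Y_i|X,\bar U_i,Q)$, these bounds and~\eqref{eq:L} give $\bar r_i\ge\frac12\log(\Gamma_i/\eps_i)-\delta$. With~\eqref{eq:fano} and~\eqref{eq:local},
\[
\sum_i\Gamma_ie^{-2r_i}\le e^{2\delta+o(1)}\big((1+\delta)^2+M\delta\big)\,\eps .
\]
As $\delta$ was arbitrary, the lemma follows.
\end{proof}

Now fix $\delta>0$, let $\eps=D-D_0$ be small, and let $\bR\in\cR_{CEO}(D)$. Take a code with rates at most $R_i+\delta$ and distortion at most $D_0+(1+\delta)\eps$. Apply Lemmas~\ref{lem:WA} and~\ref{lem:hr}, together with $I(X;\bU_{\cA^c}|Q)\le I_X(\gamma(\cA^c))$. We get
\[
\sum_i\Gamma_ie^{-2r_i}\le(1+\delta)^2\eps,\qquad R(\cA)+\delta|\cA|\ge I_X(\gamma)-\delta-I_X(\gamma(\cA^c))+r(\cA).
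\]
So $\bR+3\delta\one$ satisfies~\eqref{eq:hr} with $\br+\delta\one$. How small $\eps$ must be does not depend on $\bR$. This proves the first inclusion.

\subsection{Upper Bound}

Fix $\delta>0$. Let $g_i$ be a primitive of $\min\{L,\max\{1/L,\sqrt{w_i}\}\}$. By dominated convergence, we can fix $L\ge1$ so that
\[
\E\log g_i'(Y_i)\le\tfrac12\E\log w_i(Y_i)+\delta,\qquad\E\big[w_i(Y_i)/g_i'(Y_i)^2\big]\le1+\delta .
\]
Let $\bR$ and $\br$ satisfy~\eqref{eq:hr}, with $\eps=D-D_0$. Put $\eps_i=\Gamma_ie^{-2r_i}/(1+2\delta)$, so that $\bar\eps:=\sum_i\eps_i\le\eps/(1+2\delta)$. With independent standard Gaussians $G_i$, define
\[
U_i=g_i(Y_i)+\sqrt{\eps_i}\,G_i,\qquad\hat X=\eta\Big(\sum_ia_i\,g_i^{-1}(U_i)\Big).
\]

We first bound the distortion. Along any sequence with $\bar\eps\to0$ and $\eps_i/\bar\eps\to\theta_i$,
\[
\frac{\hat X-\eta(S)}{\sqrt{\bar\eps}}\to\eta'(S)\sum_i\frac{a_i\sqrt{\theta_i}\,G_i}{g_i'(Y_i)}\qquad\text{almost surely}.
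\]
Let $W=L\max_i|G_i|$. For $\bar\eps\le1$, Lemma~\ref{lem:reg} bounds the left side in absolute value by $W(4\ell(S)+2\gamma W^2)$, which is square integrable. The second moments therefore converge to $\sum_i\theta_i\E[w_i/(g_i')^2]\le1+\delta$. By compactness of the simplex, for all small $\eps$ and uniformly in $\br$,
\[
\E(\hat X-\eta(S))^2\le(1+2\delta)\bar\eps\le\eps .
\]
By~\eqref{eq:pyth}, the distortion is at most $D$.

We next bound the rates. Given $X=x$, the variable $g_i(Y_i)$ has variance at most $L^2/\gamma_i$ and entropy at least $h(Z_i)-\log L$. Its entropy is the limit of the entropies obtained by adding Gaussian noise of vanishing variance. This follows from monotonicity and from lower semicontinuity of relative entropy with respect to a Gaussian law. Bounded convergence then gives $h(U_i|X)\to h(Z_i)+\E\log g_i'(Y_i)$. So for small $\eps$,
\[
I(Y_i;U_i|X)=h(U_i|X)-\tfrac12\log(2\pi e\,\eps_i)\le\tfrac12\log(\Gamma_i/\eps_i)+2\delta\le r_i+3\delta .
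\]
Finally, $I(X;\bU)\le I_X(\gamma)$, and lower semicontinuity gives $I(X;\bU_{\cA^c})\ge I_X(\gamma(\cA^c))-\delta$ for small $\eps$. Both limits are uniform in $\br$, because every $\eps_i$ is at most $\eps$. Hence $\bR+4\delta\one$ satisfies~\eqref{eq:BT}. This proves the second inclusion.

For small $\eps$, the sum rate in~\eqref{eq:hr} is least when the terms $\Gamma_ie^{-2r_i}$ all equal $\eps/M$, and it is attained at a corner point. This gives~\eqref{eq:hrsum}.\hfill$\square$

\end{document}
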